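# Real-Time Lossless Coding with Optimal Redundancy for Piecewise-Stationary Memoryless Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A universal lossless code is constructed for memoryless sources with abrupt changes, whose encoder and decoder spend a bounded number of *bit* operations on each letter. Both are real-time multitape Turing machines with polylogarithmic storage, and the encoder does not know the horizon. On every sequence of $N$ letters from an alphabet of size $r$, and against every source with $C$ transitions, the codeword exceeds the ideal length by at most $[\frac{r-1}{2}(C+1)+C]\log N+O((C+1)(\log\log N)^2)$ bits. Merhav's lower bound is thus attained in the smallest possible order of time. Earlier fixed-complexity schemes count an operation on $\log N$-bit numbers as one step, and they either miss the bound or require regularity conditions. The result appears to be new even for stationary sources. Its main tool is an enumerative code with constant redundancy and linear bit complexity.**

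*Index Terms*— **Arithmetic coding, bit complexity, enumerative coding, piecewise-stationary memoryless source, real-time computation, redundancy, universal coding, weighting.**

## I. Introduction

Sequential universal codes are usually built in two parts. A model assigns a probability to the next letter, and an arithmetic coder turns that probability into bits. Complexity is then measured by the number of arithmetic operations of the model. This measure hides a cost: the smaller the redundancy, the longer the numbers on which both parts operate. We ask whether optimal redundancy is compatible with an amount of work per letter that does not grow at all.

We study this question for the *piecewise-stationary memoryless source* (PSMS), whose letter probabilities change at unknown times. For a fixed number $C$ of transitions, separated by segments of length proportional to $N$, Merhav [13] proved that the average per-letter redundancy of any code satisfies

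$$R_N\ge(1-\varepsilon)\left[\frac{r-1}{2}(C+1)+C\right]\frac{\log N}{N}\tag{1}$$

for most sources and large $N$. The case $C=0$ is Rissanen's bound [17].

Willems [23] computed a mixture over all transition times with $O(n)$ operations at time $n$. Shamir and Merhav [21] found weights with which this mixture attains (1) on every sequence. They also gave schemes with a fixed number of operations per letter. These have pointwise redundancy $O(\sqrt{\log N/N})$, and reach the order of (1) on average when the transitions are large. Shamir and Costello [20] attained (1) with a fixed number of operations for sources that satisfy regularity conditions. For individual sequences, the schemes of [22], [24] use $O(\log N)$ operations per letter and lose a factor $\log N$ in redundancy. György, Linder, and Lugosi [11] reduce the loss to $O(1/\delta)$ with $O(N^\delta\log N)$ operations. In all of these works, an operation acts on numbers of order $\log N$ bits or more.

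Bit complexity has been studied for stationary sources. Fast versions [18], [19] of arithmetic and enumerative coding [7] take polylogarithmic time per letter. A recent construction for constrained codes [1] has constant redundancy and takes $O(\log^3N)$ time per letter. Word-level methods [9], [15] treat many letters at once, but rely on unit-cost multiplication or table lookup. Garivier [10] turns the extractor of Peres [16] into a code that uses no arithmetic coder, with $O(N\log N)$ bit operations and total redundancy $O(N^{0.793}\log N)$. We know of no earlier universal code with logarithmic total redundancy and a bounded number of Turing machine steps per letter, even for Bernoulli sources.

In this paper we construct such a code, and it attains (1) on every individual sequence. All work is counted, including the production and parsing of the code bits. The data are cut into blocks of polylogarithmic length, and the construction has three ingredients.

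1. Given the letter counts of a block, almost all of its remaining information can be copied to the output as raw bits, in linear time and without loss. Precise arithmetic is needed only for a polynomially smaller residue.
2. The counts are coded by a mixture with polylogarithmically many states, updated once per block.
3. Transitions inside a block are described explicitly. A flag of fixed probability in each block would cost far more than (1) allows. Instead, the counts are sent slightly ahead of the letters, so the decoder can see where a description may be needed.

The result is asymptotic, and its constants are not practical. The scheme also uses polylogarithmic lookahead and storage, whereas the fixed-complexity probability assignments of [21] use no lookahead and logarithmic storage.

Section II fixes notation, and Section III describes the coder. Section IV presents the enumerative scheme and its consequences for stationary sources. Section V treats the block counts. The complete scheme and the main theorem are in Section VI, and Section VII concludes.

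## II. Notation and Definitions

The alphabet $\Sigma$ has fixed size $r\ge2$. Logarithms and the divergence $D$ are to base 2. Implied constants depend only on $r$ unless stated otherwise.

A PSMS $\{\Theta,\mathcal T\}$ consists of a *transition path* $1=t_0<t_1<\dots<t_C<t_{C+1}=N+1$ and probability mass functions (PMF's) $\theta_0,\dots,\theta_C$. Segment $i$ is $[t_i,t_{i+1})$ and has length $n_i=t_{i+1}-t_i$. Letters are independent, with law $\theta_i$ in segment $i$. The *pointwise redundancy* of a code with length function $\ell$ is

$$R(x^N)\triangleq\frac1N\left[\ell(x^N)+\log P(x^N\mid\Theta,\mathcal T)\right].$$

The *type* $v$ of a string is its vector of letter counts, and $|v|$ is its length. Write $P_\theta(v)=\prod_a\theta(a)^{v(a)}$ and

$$E(v)\triangleq\log\frac{|v|!}{\prod_a v(a)!},\qquad H(v)\triangleq\sum_a v(a)\log\frac{|v|}{v(a)}.$$

We use the standard relations [8]

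$$H(v)-r\log(|v|+1)\le E(v)\le H(v),\tag{2}$$

$$-\log P_\theta(v)=H(v)+|v|\,D\big(v/|v|\,\big\|\,\theta\big).\tag{3}$$

The Krichevsky–Trofimov probability $\mathrm{KT}(v)$ is the mean of $P_\theta(v)$ under the Dirichlet$(\frac12,\dots,\frac12)$ law. It satisfies [12]

$$-\log\mathrm{KT}(v)\le H(v)+\tfrac{r-1}{2}\log|v|+O(1).\tag{4}$$

A *step* is a move of a deterministic Turing machine with a fixed number of work tapes and one-way input and output. The encoder reads $x_1,x_2,\dots$ and learns $N$ only from an end marker. The decoder has $N$ on a read-only tape, since (1) concerns codes for a given $N$. An encoder works in *real time* if it makes a bounded number of steps between reading consecutive letters. A decoder does so if it makes a bounded number of steps before writing each next letter.

For arguments of $O(L)$ bits, logarithms and values of $\log\Gamma$ at positive multiples of $1/2$ can be computed to $O(L)$ binary places in $L^{O(1)}$ steps [6]. The same therefore holds for any probability that is a product or quotient of boundedly many factorials, Gamma values, and powers. We write $\hat H(v)$ for an integer within 1 of $H(v)$, computed in $(\log 2|v|)^{O(1)}$ steps. Encoder and decoder always use identical numerical routines.

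## III. The Coder

A *session* of precision $L\ge3$ consists of at most $2^{2L}$ operations of two kinds.

- A *symbol operation* sends $y\in\{0,1\}^s$, $s\le L$, under a PMF $P$. Its *price* is $-\log P(y)$. We call $P$ *$t$-tractable* if the probability of any given prefix can be computed to within $2^{-13L}$ in $t$ steps.
- A *raw operation* sends a binary string of length $m\le2^L$. Its price is $m$.

The kind of the next operation, its PMF or length, and the end of the session must be determined by information that the decoder already has.

*Lemma 1:* A session can be encoded in one bit stream whose length is at most the total price plus $O(1)$. The decoder reads exactly these bits. Both sides perform the operations one at a time and keep $O(L)$ bits between operations. A symbol operation takes $(t+1)L^{O(1)}$ steps, a raw operation takes $O(m)+L^{O(1)}$ steps, and closing the session takes $L^{O(1)}$ steps.

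Thus long raw strings bypass the arithmetic, while the $O(1)$ loss is paid only once per session. The proof is in Appendix A.

## IV. A Linear-Time Enumerative Scheme

Let $x$ be a binary string whose length $m$ and weight $k$ are known to the decoder. It is sent by the following recursion.

1. If $x$ is empty or constant, stop.
2. If $m$ is odd, send the last bit, giving probability $k/m$ to a one. Delete this bit and update $m$ and $k$.
3. Cut $x$ into $h=m/2$ pairs. Let $a,d,c$ count the pairs in the three classes $00$, unequal, and $11$. The value $c$ determines $d=k-2c$ and $a=h-c-d$. Send $c$ under
$$P(c)=2^d\,\frac{h!}{a!\,d!\,c!}\Big/\binom mk.\tag{5}$$
4. Send the first bits of the $d$ unequal pairs as a raw string.
5. Take the most frequent class, breaking ties in a fixed order. Let $y$ indicate which pairs belong to it. Let $z$ indicate, for each remaining pair, which of the other two classes contains it. Send $y$ and $z$ recursively.

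The lengths and weights of $y$ and $z$ are determined by $a,d,c$. An $r$-ary string of known type is sent as $r-1$ binary strings: the indicator of the first letter, the indicator of the second letter among the remaining positions, and so on.

Recursion on pairs is due to Peres [16]. Pae [14] considered other binarizations, and Garivier [10] used the recursion for coding. In Peres' recursion, the two derived strings may together be as long as the original. The choice in Step 5 makes them shrink on every input, and (5) makes the total price exact.

*Lemma 2:* Let $m<2^L$. A string of length $m$ and known type $v$ is sent by $O(m^{4/5})$ operations of total price exactly $E(v)$. Encoding and decoding take $O(m)+m^{4/5}L^{O(1)}$ steps.

*Proof:* It suffices to treat binary strings, since the $r-1$ binomial coefficients multiply to $2^{E(v)}$.

The probability used in Step 2 is the ratio of the new value of $\binom mk$ to the old one. By induction, the recursive calls cost $\log\frac{h!}{a!d!c!}$. Adding $d$ and $-\log P(c)$ gives $\log\binom mk$.

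Equation (5) is the law of $c$ for a uniformly random string of weight $k$. Its mean is $\mu=k(k-1)/(2(m-1))$. Expose the bits of this string in order. The conditional laws for the two values of the next bit can be coupled by one transposition, which changes $c$ by at most 1. Azuma's inequality [3] gives

$$\Pr\{|c-\mu|\ge t\}\le2e^{-t^2/(2m)}.$$

A prefix of the binary representation of $c$ specifies a range. Its probability is obtained to the required accuracy by summing only the $O(\sqrt{mL})$ terms near $\mu$. Hence (5) is $\sqrt m\,L^{O(1)}$-tractable.

The strings $y$ and $z$ have lengths at most $m/2$ and $m/3$. Since $\frac12+\frac13=\frac56$ and $2^{-4/5}+3^{-4/5}<0.99$, the lengths $m'$ of all strings in the recursion satisfy

$$\sum m'\le6m,\qquad\sum(m')^{4/5}\le100\,m^{4/5}.\tag{6}$$

Keep the pending strings on a stack tape. Splitting a string of length $m'$, reassembling it, and counting its pairs with binary counters take $O(m')$ steps. A call makes at most three operations, and so takes $O(m')+\sqrt{m'}L^{O(1)}$ steps in all. Summing by (6) proves the lemma. □

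Using a separate session with $L=\log m+O(1)$ gives the following theorem.

*Theorem 1:* The strings of any type $v$ have a prefix code with lengths at most $E(v)+O(1)$. A single encoder, and a single decoder that is given $v$, implement all these codes in $O(|v|)$ steps in the worst case.

*Corollary 1:* The following are attained by block codes with $O(N)$ encoding and decoding steps. Constants may depend on the source.

(a) For a known memoryless source with rational probabilities, $\ell(x^N)\le-\log P(x^N)+O(1)$ for all $x^N$.

(b) For an unknown Markov source of given order $k$ with positive transition probabilities, the average total redundancy is at most $\frac d2\log N+O(1)$, where $d=r^k(r-1)$.

*Proof:* For (a), use a session with $L=O(\log N)$ to send the type under its multinomial law, and then apply Theorem 1. A prefix of the type fixes some counts and a range for the next count. Only $O(\sqrt{NL})$ values near the mean of that count matter, so this law is $\sqrt N L^{O(1)}$-tractable.

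For (b), send the first and last contexts. The $r^{k+1}$ transition counts obey $r^k$ independent linear equations, given by flow conservation and their total. They are therefore specified by $d$ of them, in $d\log N+O(1)$ bits. For each context, send the string of letters that follow it by Theorem 1. The decoder merges these strings from $r^k$ tapes.

If all counts exceed $\delta N$, Stirling's formula gives $E(v)=H(v)-\frac{r-1}{2}\log N+O(1)$ for each context, and (3) gives the claim. For small $\delta>0$, the other sequences have exponentially small probability, and their total redundancy is $O(\log N)$. □

We also need a cruder code that tolerates transitions. We call it the *local code*.

*Lemma 3:* Strings $x$ of known length $m$ have a prefix code with lengths $\Lambda(x)=O(m)$ that is encoded and decoded in $O(m)$ steps. For every PSMS $P$ with $q$ transitions,

$$\Lambda(x)\le-\log P(x)+O\big((q+1)\log^2(2m)\big).$$

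*Proof:* Halve the positions recursively, as evenly as possible. An interval is described either by a 1 followed by descriptions of its halves, or by a 0 followed by its type $v$ and the codeword of Theorem 1. The second description has length at most $\hat H(v)+c_0\lceil\log2|v|\rceil$, for a constant $c_0$. Using these upper bounds as leaf costs, the encoder finds the cheapest pruned tree by dynamic programming. One depth-first traversal records the choices, and a second writes the codeword.

An interval of length $m'$ requires a stack record of $O(\log2m')$ bits and $(\log2m')^{O(1)}$ steps. The sum over the full tree is $O(m)$. Coding the chosen leaves also takes $O(m)$ steps.

The tree with a single leaf shows that $\Lambda(x)=O(m)$. For the other bound, split exactly those intervals that meet more than one segment. This tree has $O(1+q\log2m)$ nodes, and (3) applies to each leaf. □

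## V. A Reduced Weighting Scheme for the Types

Let $\kappa$ be a positive integer and $L_0$ a power of 2, both to be chosen in Section VI. Let $L(n)$ be the least $L\in\{L_0,2L_0,4L_0,\dots\}$ with $n\le2^L$. The times $n$ with $L(n)=L$ form *phase* $L$. This phase is cut into *blocks* of $M$ letters, grouped into *frames* of $w$ blocks and $F$ letters, where

$$M=L^\kappa,\qquad w=L^2M,\qquad F=L^2M^2.\tag{7}$$

For large $L_0$, every phase consists of a large whole number of frames. Only the last block and the last frame of $x^N$ may be incomplete. Blocks and frames are numbered consecutively across phases.

The type $v_j$ of block $j$ is represented by its first $r-1$ counts, in $\sigma=(r-1)\lceil\log(M+1)\rceil\le L$ bits. Before block $j$, the scheme holds a list of *states* $s<j$ with weights $\omega_s$ summing to 1. State $s$ assumes that the current segment began with block $s$. It stores the type $U_s$ of blocks $s,\dots,j-1$. With $h_s=1/(L|U_s|)$, the type $v_j$ is sent under

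$$Q_j(v)=\sum_s\omega_s(1-h_s)\,2^{E(v)}\frac{\mathrm{KT}(U_s+v)}{\mathrm{KT}(U_s)}+2^{-\sigma}\sum_s\omega_sh_s.\tag{8}$$

The first sum vanishes on strings that do not represent a type. For $j=1$, we take $Q_1\equiv2^{-\sigma}$ and give state 1 weight 1. The list is updated as follows.

1. Each term of the first sum in (8), evaluated at $v_j$ and divided by $Q_j(v_j)$, becomes the weight of its state. The remaining weight goes to the new state $j$. All stored types are extended through block $j$.
2. Let $2^\nu$ be the largest power of 2 dividing $j$. Two states in $(j-2^\nu,j]$ are equivalent if, for every letter, their counts have the same binary length and the same leading $1+8\log L$ bits. Each class is *merged* into its newest state, which receives the total weight of the class.
3. Each weight is replaced by a multiple of $2^{-3L}$ that is at least as large and exceeds it by at most $2^{1-3L}$. The new $\omega_s$ are these numbers divided by their sum.

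Equation (8) is a block version of Willems' transition diagram [23], with transition weights like those of [21]. Passing the weight of an eliminated state to a newer one also appears in [21]. The dyadic schedule is that of Bentley and Saxe [4].

An interval of type $v$ that ends at time $e$ *fits* $\theta$ if

$$|v|\,D\big(v/|v|\,\big\|\,\theta\big)\le L(e)^2.\tag{9}$$

*Lemma 4:* (a) The list has $O(L^{10})$ states and is updated in $L^{O(1)}$ steps. The PMF $Q_j$ is $O(\sqrt M)L^{O(1)}$-tractable. The exponents do not depend on $\kappa$.

(b) Partition the blocks into runs of consecutive blocks. Suppose each run has a PMF $\theta$ that every union of consecutive blocks of the run fits. Then

$$\sum_j\big[-\log Q_j(v_j)+E(v_j)\big]\le\sum_{\text{runs}}\Big[-\log P_\theta(v)+\tfrac{r-1}{2}\log|v|+O(\log L)\Big]+\sum_{\text{runs but the last}}\log|v|,$$

where $v$ is the type of the run and $L$ is the phase in which it ends. Implied constants depend on $r$ and $\kappa$, but not on $L_0$.

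The proof is in Appendix B.

## VI. An Optimal Real-Time Scheme

It remains to send the letters of each block given its type. Lemma 2 does this at price $E(v_j)$, which may be wasteful if the block contains a transition. Define the *gain* of block $j$ by

$$g_j=\max\big\{0,\ \hat H(v_j)-\Lambda_j-(2r+6)\log M\big\},\tag{10}$$

where $\Lambda_j$ is the length of its local codeword. Let $G_k$ be the sum of the gains in frame $k$. The local code is allowed in two kinds of frames.

*Marks.* Frame $k$ is *marked* if it does not lie between two complete frames of its own phase, or if the empirical PMF's of frames $k-1$ and $k+1$ are more than $4/M$ apart in $\ell_1$ distance. Comparing the two neighbors of a block is the idea of the decision metric in [21]. Marks depend only on the types and on $N$, so they are not transmitted.

*Alarms.* Put $G'_k=G_k$ for unmarked frames, and $G'_k=0$ for marked or nonexistent frames. Let $\tau_k=\lceil\frac32\log k\rceil+7$. At each frame $k$ that is not covered by an earlier alarm, the encoder raises an *alarm* if and only if

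$$G'_k+G'_{k+1}\ge\tau_k.\tag{11}$$

This alarm *covers* frames $k$, $k+1$, and $k+2$.

A frame is *open* if it is marked or covered. Phase $L$ is coded as one session of precision $L$, and the state list is carried from phase to phase. *Round* $k$ consists of the following steps.

1. If frame $k$ begins a phase, send its block types by (8). Then send the block types of frame $k+1$, if that frame exists and belongs to the same phase.
2. Unless an earlier alarm covers frame $k$, send a flag that tells whether an alarm is raised. An alarm is given probability $2^{6-\tau_k}$.
3. Send the blocks of frame $k$. In an open frame, each block is preceded by a flag that tells whether $g_j>0$, an event given probability $1/w$. For a block so flagged, send $\Lambda_j$ in $2\log M$ raw bits, and then the local codeword as a raw string. Send every other block by Lemma 2.

*Theorem 2:* For every $r\ge2$, there are constants $\kappa$, $L_0$, and $\gamma$ with the following properties.

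The encoder and decoder work in real time and use $(\log n)^{O(1)}$ bits of storage at time $n$. The encoder halts within $(\log N)^{O(1)}$ steps of the end marker.

For every $N\ge4$, the scheme is a prefix code. For every $x^N$ and every PSMS,

$$NR(x^N)\le\frac{r-1}{2}\sum_{i=0}^C\log n_i+\sum_{i=0}^{C-1}\log n_i+\frac32C_s\log N+O\big((C+1)(\log\log N)^2\big),\tag{12}$$

where $C_s$ counts the indices $1\le i\le C-1$ with $n_i\le(\log N)^\gamma$. In particular,

$$R(x^N)\le\left[\frac{r-1}{2}(C+1)+C\right]\frac{\log N}{N}+O\left(\frac{(C+1)(\log\log N)^2}{N}\right).\tag{13}$$

Inequality (13) follows from (12) because a segment counted by $C_s$ has $\log n_i=O(\log\log N)$, and $\frac32\le\frac{r+1}{2}$. It places no restriction on the number, size, or spacing of the transitions, and it meets (1). If $C\ge1$ and $C_s=0$, Jensen's inequality replaces $\log N$ by $\log(N/C)$ in the leading term.

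The proof uses the following property of the alarm rule. Define its net saving by

$$S=\sum_{\text{alarms }k}\big(G'_k+G'_{k+1}+G'_{k+2}-\tau_k\big).$$

*Lemma 5:* For every family of disjoint pairs of frames $\{p,p+1\}$,

$$S\ge\sum_{\text{pairs}}\big(G'_p+G'_{p+1}-\tau_{p+1}\big).$$

*Proof:* If frame $p$ is uncovered, its pair contributes a negative term by (11). Discard such pairs.

Call $\{k,k+1\}$ the *head* of an alarm at $k$. For each head that meets no remaining pair, delete from $S$ the nonnegative amount $G'_k+G'_{k+1}-\tau_k$. Also delete the gains of all other frames outside the remaining pairs. What is left is the gain of the covered frames of these pairs, minus $\tau_k$ for each head that meets a pair.

A remaining pair is of one of two kinds. In the first, it is entirely covered and meets exactly one head, for which $\tau_k\le\tau_{p+1}$. In the second, it meets no head and $p+1$ is uncovered, so that $G'_{p+1}<\tau_{p+1}$. Each pair therefore loses at most $\tau_{p+1}$ of its gain. □

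*Proof of Theorem 2:* We first bound the complexity. We then bound the length for sources that fit the data, and finally remove this assumption. The constant $L_0$ is chosen last.

*1) Complexity.* By Lemmas 1–4, a block takes $O(M)+O(M^{4/5})L^{c}$ steps on either side, with $c$ independent of $\kappa$. Fix $\kappa\ge5c$. A round scans the data of a bounded number of frames, and thus takes $O(F)$ steps and space. A phase contains $O(2^L)$ operations, so Lemma 1 applies for large $L_0$.

The encoder can perform round $k$ once it has read frame $k+2$ or the end marker. It does so while reading frame $k+3$ onto a spare tape, on which the length of that frame was marked off during the preceding round. The lengths of nearby frames differ by a bounded factor. Hence the round is completed if one letter is read every $c'$ steps, for a constant $c'$. Only a bounded number of rounds remain at the end marker.

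After Step 1 of round $k$, the decoder knows whether frame $k$ is marked, and so it can follow Steps 2 and 3. It writes frame $k$ at a constant rate while performing round $k+1$. Testing whether $N$ falls in the current phase takes $O(L)$ steps. The decoder stops reading at the end of the codeword, so the code is a prefix code.

*2) Sources that fit the data.* A transition $t_i$, $1\le i\le C$, is said to lie in the block and frame that contain letter $t_i$. Call $t_i$ *crowded* if $i\ge2$ and $t_{i-1}$ lies in the same frame or the preceding one. Define

$$\Pi(\mathcal T)=\frac{r-1}{2}\sum_{i=0}^C\log n_i+\sum_{i=0}^{C-1}\log n_i+\frac32\sum_{t_i\text{ crowded}}\log t_i+K\Big[\log^2L(N)+\sum_{i=1}^C\log^2L(t_i)\Big].$$

We claim that, for some $K$ independent of $L_0$,

$$\ell(x^N)\le-\log P(x^N\mid\Theta,\mathcal T)+\Pi(\mathcal T)\tag{14}$$

whenever every subinterval of each segment $i$ fits $\theta_i$. Call a term *minor* if it is at most a constant, independent of $L_0$, times the bracket in $\Pi$. There are at most $\log L(N)$ phases. By Lemma 1, $\ell(x^N)$ is therefore at most the total price plus a minor term.

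Call a block *mixed* if a transition lies in it. Let $b_j$ be minus the logarithm of the source probability of block $j$. Apply Lemma 4(b), making each mixed block a run with its own empirical PMF. The remaining maximal runs lie in distinct segments, and use the PMF's of those segments. This gives

$$\begin{aligned}\sum_j\big[-\log Q_j(v_j)+E(v_j)\big]\le{}&\sum_jb_j+\sum_{j\text{ mixed}}\big[H(v_j)-b_j\big]\\&+\frac{r-1}{2}\sum_{i=0}^C\log n_i+\sum_{i=0}^{C-1}\log n_i+\text{minor}.\end{aligned}\tag{15}$$

A locally coded block costs $\log w+2\log M+\Lambda_j$, including its flag. By (2) and (10), this is at most $E(v_j)-g_j$. The other block flags in an open frame cost at most $w\log\frac{w}{w-1}\le2$. An alarm costs $\tau_k-6$ and opens at most three frames. All flags that report no alarm together cost $O(\sum_kk^{-3/2})=O(1)$. The total price of Steps 2 and 3 is therefore at most

$$\sum_jE(v_j)-\sum_{k\text{ marked}}(G_k-2)-S+O(1).\tag{16}$$

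By (7), (9), and Pinsker's inequality, the empirical PMF of a complete frame inside segment $i$ is within $2/M$ of $\theta_i$ in $\ell_1$ distance. Apart from at most three frames per phase, a frame can thus be marked only if a transition lies in it or in a neighbor. The number of marked frames is minor.

Group the frames that contain transitions into maximal *clusters* of consecutive frames. Cover each cluster having at least two transitions by disjoint consecutive pairs, starting from its left end. The last pair may include the frame after the cluster. That frame contains no transition, so all pairs are disjoint.

The last transition $t$ in a pair $\{p,p+1\}$ is not the first of its cluster, and hence is crowded. Moreover, $\tau_{p+1}\le\frac32\log t+O(1)$. By Lemma 5, (16) is at most

$$\sum_jE(v_j)-\sum_{k\text{ marked or paired}}G_k+\frac32\sum_{t_i\text{ crowded}}\log t_i+\text{minor}.\tag{17}$$

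It remains to bound the terms $H(v_j)-b_j$ of (15). If $q\ge1$ transitions lie in block $j$, then (10) and Lemma 3 give

$$H(v_j)-b_j\le g_j+O(q\log^2L).$$

In a marked or paired frame, $g_j$ is cancelled by (17).

Any other mixed block lies in an unmarked frame $k$, and its transition $t_i$ is the only one in frames $k-1$, $k$, $k+1$. Frame $k-1$ then lies in segment $i-1$, and frame $k+1$ lies in segment $i$. Hence

$$\|\theta_{i-1}-\theta_i\|_1\le\frac2M+\frac4M+\frac2M=\frac8M.$$

Let $\phi$ be the PMF proportional to $\max\{\theta_{i-1}(a),\theta_i(a)\}$. Its normalizing constant is at most $1+4/M$, so

$$H(v_j)\le-\log P_\phi(v_j)\le b_j+M\log(1+4/M)\le b_j+6.$$

Together with (15) and (17), this proves (14).

*3) Arbitrary sources.* We use an exchange argument familiar from jump-penalized estimation; see, for example, [5]. For the given $x^N$, let $\{\Theta^*,\mathcal T^*\}$ minimize the right side of (14) over all PSMS's. The minimum exists, since there are finitely many paths and empirical PMF's are optimal for each.

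Let $I$ be a subinterval of segment $i$ of this source, with type $v$ and last position $e$. Put $L=L(e)$. Make $I$ a separate segment with its empirical PMF, and keep $\theta_i^*$ on the rest of segment $i$. By (3), $-\log P$ decreases by $|v|D(v/|v|\,\|\,\theta_i^*)$.

At most two transitions are added, at times at most $2^L+1$. The last piece of the old segment is no longer than that segment, and the other pieces have length at most $2^L$. The only old transition that can become crowded is $t_{i+1}$. If it does, it lies at most one frame after a new transition, so $t_{i+1}\le2^{2L}$. Thus $\Pi$ increases by at most $O(L)+2K\log^2(2L)$.

Choose $L_0$ so that this is at most $L^2$ for all $L\ge L_0$. By minimality, $I$ fits $\theta_i^*$. Therefore (14) holds for the minimizer, and consequently for every PSMS.

Finally, $L(N)\le\max\{L_0,2\log N\}$. A crowded transition ends a segment shorter than two frames, whose length is therefore at most $(\log N)^\gamma$ for a suitable $\gamma$. This yields (12). □

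## VII. Summary and Conclusions

The lower bound on the redundancy for PSMS's is attained on every sequence by an encoder and a decoder that perform a bounded number of bit operations per letter. To first order, optimal redundancy for this class therefore costs only a constant factor more time than reading the data. The underlying enumerative scheme also gives linear-time block codes with constant total redundancy for known memoryless sources, and with Rissanen's redundancy for Markov sources.

Three questions are not settled here. One is whether real-time operation is possible with $O(\log N)$ bits of storage. Another is whether $\log(N/C)$ can replace $\log N$ when many segments are very short. The third is whether Theorem 2 extends to piecewise-stationary sources with memory.

## Appendix A
## Proof of Lemma 1

Put $p=4L$, $\epsilon=2^{-p}$, and $b=2^p-1$. We use arithmetic coding in base $b$ with the digits $0,\dots,b$. As in other redundant number systems [2], the extra digit prevents carry propagation.

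*Reduction to binary decisions.* A symbol is sent bit by bit under $(1-\epsilon)P+\epsilon2^{-s}$. Every prefix then has probability at least $2^{-5L}$. The conditional probabilities $q_0,q_1$ of the next bit can thus be approximated to within $\epsilon/2$ by nonnegative $O(L)$-bit numbers $\hat q_0,\hat q_1$ that sum to 1.

The first $\min\{m,3p\}$ bits of a raw string are its *guard bits*. They are sent as decisions with $\hat q_0=\hat q_1=\frac12$. Any remaining bits are then copied directly to the output. A session has at most $3p\,2^{2L}\le2^p$ decisions.

*The encoder.* After emitting digits $d_1,\dots,d_i$, put $D_i=\sum_{h\le i}d_hb^{-h}$. The current interval is $D_i+b^{-i}[A,A+V)$, and its width is $W=b^{-i}V$. Only $A$ and $V$ are stored, as multiples of $\epsilon^4$. Initially $A=0$ and $V=1$.

For a decision, let $V_y$ be $V[(1-4\epsilon)\hat q_y+\epsilon]$ rounded down to a multiple of $\epsilon^4$. Outcome 0 selects the leftmost part of $[A,A+V)$ of length $V_0$. Outcome 1 selects the rightmost part of length $V_1$. Then, as long as $V\le b^{-2}$, the encoder emits $d=\lfloor bA\rfloor$ and sets

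$$A\leftarrow bA-d,\qquad V\leftarrow bV.$$

After an emission, $A<1$ and $V\le1/b$. Thus $A+V\le1+1/b$ at all times. Every digit is at most $b$, and is written in $p$ bits.

Before a decision, $V>b^{-2}>\epsilon^2$, so rounding loses less than $\epsilon^2V$. Hence

$$V_y\ge V\max\{(1-4\epsilon)q_y,\ \epsilon/2\},\qquad V-V_0-V_1\ge2\epsilon V.\tag{A.1}$$

In particular, a decision causes at most two emissions. The final width $W_*$ satisfies $-\log W_*\le B+O(1)$, where $B$ is the total price of the symbols and guard bits.

Define the *resolution* of a position in the digit stream, after $i$ digits and $e<p$ further bits, as $\rho=2^{-e}b^{-i}$. To close the session, let $z$ be the midpoint of the final interval. Replace $A$ by $A+V/2$, continue emitting digits by the same formula, and stop at the first bit position with $\rho\le W_*/4$. Since $b^{-2}<V\le1$, this position is within the next three digits.

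The total number $i$ of digits is $O(2^p)$, so $i\log(2^p/b)=O(1)$. The digit stream therefore has at most $-\log W_*+O(1)$ bits. Adding the copied bits proves the length bound.

*The decoder.* For every $i$, we have $0\le z-D_i<(1+1/b)b^{-i}$. Let $Z$ be the value of the digit bits read so far, with an incomplete digit padded by zeros. After $i$ digits and $e$ bits,

$$0\le z-Z<(2^{p-e}+1/b)\,b^{-i-1}\le2\rho.$$

The decoder simulates the encoder. For each decision, it first reads any digits that the encoder has already emitted. It then reads further bits until $[Z,Z+2\rho)$ meets only one of the two subintervals. That subinterval contains $z$, so the decision is correct. The condition holds at any position where $2\rho$ is at most the gap between the subintervals. By (A.1), the decoder needs to be only $O(1)$ digits ahead of the simulated encoder.

We must check that copied bits are never mistaken for digits. Let $W$ be the width before a raw operation with $m>3p$. All earlier decisions have gaps of at least $2\epsilon W$. After the guard bits, the width is at most $\epsilon^3W$. Since then $V>b^{-2}$, the digits that precede the copied bits have resolution

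$$\rho<b^2\epsilon^3W<\epsilon W.$$

They suffice for all earlier decisions. Hence the decoder has not passed the insertion point when it begins this raw operation.

The two subintervals of a guard bit have equal lengths. The decoder can therefore compute the insertion point without knowing the guard bits. It reads the $O(1)$ digits up to that point, reads the copied bits, and then decodes the guard bits.

At the closing position, $[Z,Z+2\rho)$ lies inside the final interval, so every decision is resolved there. After the last decision, the decoder computes this position from $W_*$ and reads up to it. Relative to $D_i$ and the scale $b^{-i}$, all numbers it handles have $O(L)$ bits. The time and storage bounds follow. □

## Appendix B
## Proof of Lemma 4

*Part (a).* The counts $U_s(a)$ are monotone in $s$. Each has $O(L^9)$ possible combinations of binary length and leading bits. Thus Step 2 leaves $O(L^9)$ states in the interval on which it acts. The binary expansion of $j$ partitions $(0,j]$ into at most $L+1$ intervals, each of which was treated by Step 2 at its right endpoint. Hence there are $O(L^{10})$ states. The last term of (8) is at least $2^{-3L}$, so $O(L)$-bit accuracy suffices for the update.

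The law $2^{E(v)}\mathrm{KT}(U_s+v)/\mathrm{KT}(U_s)$ is that of the counts in at most $M$ draws from a Pólya urn. A prefix of the representation of $v$ fixes some counts and a range for the next count. For each value in this range, the joint probability is a Dirichlet-multinomial probability, computable in $L^{O(1)}$ steps.

One draw changes the conditional mean of a final count by at most $1+M/|U_s|\le1+2^\kappa$. By Azuma's inequality, it suffices to sum over $O(\sqrt{ML})$ values around the unconditional mean of that count. Summing over the states and adding the uniform term proves tractability.

For part (b), we first bound the effect of a merge. Put $\varrho(U)=\log[P_\theta(U)/\mathrm{KT}(U)]$.

*Lemma B.1:* Let $U$ and $\Delta$ be nonzero types with $\Delta(a)\le\eta U(a)$ for all $a$, where $\eta\le1$. Suppose $|v|D(v/|v|\,\|\,\theta)\le B$ for $v=U$ and for $v=\Delta$. Then

$$\varrho(U+\Delta)-\varrho(U)\le\big(8B\sqrt\eta+r\eta/2\big)\log e.$$

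*Proof:* Put $u=|U|$, $\delta=|\Delta|/u\le\eta$, and $\lambda=u\theta$. Sums below run over the letters with $U(a)>0$.

The ratio $\mathrm{KT}(U+\Delta)/\mathrm{KT}(U)$ is the mean of $P_\phi(\Delta)$ when $\phi$ has the Dirichlet$(U+\frac12)$ law. Under this law, the mean of $\ln\phi(a)$ is

$$\psi\big(U(a)+\tfrac12\big)-\psi\big(u+\tfrac r2\big)\ge\ln\frac{U(a)}{u}-\frac{r}{2u}.$$

Here we used the digamma bounds $\psi(y)<\ln y<\psi(y+\frac12)$. Jensen's inequality gives

$$\frac{\varrho(U+\Delta)-\varrho(U)}{\log e}\le\sum_a\Delta(a)\ln\frac{\lambda(a)}{U(a)}+\frac{r\eta}{2}.\tag{B.1}$$

Let $\zeta=\sqrt\lambda-\sqrt U$, with square roots taken coordinatewise. Divergence dominates squared Hellinger distance, so $\|\zeta\|_2^2\le B$ and $\|\sqrt\Delta-\sqrt{\delta\lambda}\|_2^2\le B$. Consequently,

$$\|\sqrt\Delta-\sqrt{\delta U}\|_2\le2\sqrt B.$$

Since $\lambda$ and $U$ have equal totals, $2\sum_a\sqrt{U(a)}\,\zeta(a)=-\|\zeta\|_2^2\le0$. Using $\ln y\le2(\sqrt y-1)$, we obtain

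$$\begin{aligned}\sum_a\Delta(a)\ln\frac{\lambda(a)}{U(a)}&\le2\sum_a\frac{\Delta(a)-\delta U(a)}{\sqrt{U(a)}}\,\zeta(a)\\&\le4\sqrt\eta\sum_a\Big|\sqrt{\Delta(a)}-\sqrt{\delta U(a)}\Big|\,|\zeta(a)|\le8B\sqrt\eta.\end{aligned}$$

The second inequality uses $\sqrt{\Delta(a)}+\sqrt{\delta U(a)}\le2\sqrt{\eta U(a)}$, and the third is Cauchy–Schwarz. Substitution in (B.1) completes the proof. □

*Part (b).* Follow one path through the list. At the first block of each run, take the new state. Within the run, stay with the current state, and move to the surviving state whenever it is merged.

Merging can only increase the weight on this path. Rounding and normalization divide it by at most $1+2^{1-2L}$ per block, which costs $O(1)$ bits in total. The final weight is at most 1. Hence $\prod_jQ_j(v_j)$ is at least a constant times the product of the factors of (8) along the path. We bound these factors for a run that starts at block $i$.

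*Number of merges.* Suppose Step 2 acts on an interval containing the followed state. The first such interval contains $i$. Each later one meets the previous one and has a larger right endpoint. Since the intervals are dyadic, it strictly contains the previous one. The path therefore undergoes at most $L+1$ merges in phase $L$.

A merge replaces a type $U+\Delta$ by $U$, where $\Delta(a)\le L^{-8}U(a)$ for every $a$. Both $U$ and $\Delta$ are types of unions of consecutive blocks of the run. Lemma B.1 applies with $B=L^2$ and $\eta=L^{-8}$. Summing over the phases gives

$$\sum_{\text{merges}}\big[\varrho(U+\Delta)-\varrho(U)\big]\le\sum_L(L+1)\,O(L^{-2})=O(1).\tag{B.2}$$

*Type factors.* At the first block, $2^{-\sigma}\ge2^{-\sigma}2^{E(v_i)}\mathrm{KT}(v_i)$. This block may thus be treated as a KT step from the empty type, at an extra cost of $\sigma=O(\log L)$.

A KT step from $U$ to $U+v_j$, together with the term $E(v_j)$, costs

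$$-\log P_\theta(v_j)+\varrho(U+v_j)-\varrho(U).$$

The differences of $\varrho$ telescope to its final value plus the sum in (B.2). By (3) and (4), the final value is at most $\frac{r-1}{2}\log|v|+O(1)$, where $v$ is the type of the run.

*Transition factors.* The merges discard at most a fraction $\sum_L(L+1)L^{-8}\le\frac12$ of the letters seen so far in the run. After $a$ complete blocks, the followed state therefore has $|U|\ge a$. Staying in this state costs $-\log(1-h_s)\le2/(La)$. Since $a\le2^L$ in phase $L$, these costs sum to $O(1)$ per phase, and to $O(\log L)$ over the run.

Leaving a run that ends in phase $L$ costs at most $\log(2L|v|)$. This cost is absent for the last run. Adding the type and transition costs over all runs proves part (b). □
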